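# A One-Inequality Proof of the Reverse Process Error Bound for Dimensionality-Varying Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

A dimensionality-varying diffusion process discards an attenuated component of the signal and, during generation, replaces it with fresh noise. The main theorem of Zhang et al. bounds the resulting error in Jensen–Shannon divergence. We prove this theorem from the definitions by applying $\log R\le R-1$ to a single random variable $R$ of mean one. The proof needs no second divergence, no convexity or data-processing theorem, and no estimate of a Gaussian integral. With attenuation $\lambda$, noise level $\sigma$ and data dimension $d$, it gives the bound $d\lambda^2/(8\sigma^2)$, whose constant is optimal. The published inequality and the claimed $o(\lambda)$ decay of the error both follow.

## 1. Introduction

Diffusion models [4] generate data by reversing a process that gradually adds noise. Zhang et al. [13] lower their cost with the dimensionality-varying diffusion process (DVDP). It shrinks one orthogonal component of the data by a factor $\lambda$ and then removes that component. The reverse process restores the missing coordinates as pure noise of level $\sigma$.

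This step is justified by Theorem 1 of [13], which bounds the Jensen–Shannon divergence (JSD) between the true and the restored distribution. The argument given there passes to total variation, applies the mean value theorem to Gaussian densities, and integrates separately inside and outside a ball.

In this work, we write the two distributions as opposite shifts of the same Gaussian noise. The JSD is the expected logarithm of two weights that sum to $2$. Undoing the shifts evaluates both weights at the same point, where only their sum matters. The expected logarithmic cost of undoing a shift is half its squared length, and this is the bound. The complete proof is in Appendices A.1 and A.2.

## 2. Related Work

**Varying dimensionality of diffusion models.** Jing et al. [5] introduce subspace diffusion and assess its upsampling step through an orthogonal Fisher divergence. DVDP [13] adds component-wise attenuation and the theorem studied here. We know of no other published proof of that theorem. More recently, Zheng et al. [14] bound a Kullback–Leibler (KL) error at a change of resolution by Gaussian smoothing. Karimian et al. [6] give matching total variation bounds for replacing directions of Gaussian data with noise.

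**Divergences after Gaussian smoothing.** The closest earlier arguments use coupling and joint convexity. Polyanskiy and Wu [9, Sec. 2.4] bound total variation in this way. Their Remark 5, which credits Wu, records the analogue
$$\mathrm{KL}\big(P*\mathcal N(0,\sigma^2)\,\|\,Q*\mathcal N(0,\sigma^2)\big)\le W_2^2(P,Q)/(2\sigma^2).$$
Such bounds transfer to JSD through Lin's inequalities [7], or through Sibson's description of JSD as an information radius [8, 10]. Sec. 4.3 compares these routes with ours.

**Discussion of the ingredients.** Undoing a shift by a Gaussian likelihood ratio is the standard change of measure behind Harnack and log-Harnack inequalities [2, 11]. Altschuler and Chewi [1, Sec. 6.2] explain the Donsker–Varadhan duality between log-Harnack inequalities and KL bounds. Our two weights are twice the class probabilities of the optimal discriminator [3]. These ideas are not ours. We contribute their combination into one random variable, which removes the intermediate results. No cited theorem is used in the proofs.

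## 3. Background

**DVDP.** We recall the definitions in Eqs. (5), (6) and (11) of [13]. Let $d=d_0+\dots+d_K$ and $\bar d_k=d_k+\dots+d_K$.

- $U_k=[N_k,B_k]$ is a $\bar d_k\times\bar d_k$ orthogonal matrix, and $N_k$ consists of its first $d_k$ columns.
- The downsampling operator $\mathcal D_k$ satisfies $\mathcal D_kN_{k-1}=0$ and $\mathcal D_kB_{k-1}=U_k$. Equivalently, $\mathcal D_k=U_kB_{k-1}^T$.
- $\bar\Lambda_{k,t}=\mathrm{diag}(\bar\lambda_{i,t}I_{d_i})_{i=k}^K$ holds the attenuation coefficients, which are nonnegative.
- $\bar L_{k,t}=\mathrm{diag}(\bar\sigma_{i,t}I_{d_i})_{i=k}^K$ holds the noise levels, which are positive for $t>0$.

Starting from data $\mathbf x_0=\mathbf x_0^0\in\mathbb R^d$, the forward states satisfy
$$\mathbf x_t^k=U_k\bar\Lambda_{k,t}U_k^T\mathbf x_0^k+U_k\bar L_{k,t}U_k^T\boldsymbol\epsilon^k,\qquad \mathbf x_t^k=\mathcal D_k\mathbf x_t^{k-1}\quad(k\ge1),\tag{1}$$
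where $\boldsymbol\epsilon^k$ is standard Gaussian and independent of the data. At the turning point $T_k$, the reverse process draws a fresh standard Gaussian $\boldsymbol\epsilon'$ and outputs
$$\hat{\mathbf x}_{T_k}^{k-1}=\mathcal D_k^T\mathbf x_{T_k}^k+\bar\sigma_{k-1,T_k}N_{k-1}N_{k-1}^T\boldsymbol\epsilon'.\tag{2}$$

**Jensen–Shannon divergence.** Given two distributions $p_+$ and $p_-$, let $u_\pm=2p_\pm/(p_++p_-)$ denote their densities with respect to their average. We choose versions with $u_\pm\ge0$ and $u_++u_-=2$ everywhere. With natural logarithms,
$$\mathrm{JSD}(p_+\|p_-)=\tfrac12\mathbb E_{p_+}\log u_++\tfrac12\mathbb E_{p_-}\log u_-.\tag{3}$$
Both expectations converge absolutely, because $u\log u$ is bounded on $[0,2]$. Since $u_\pm\le2$, we have $\mathrm{JSD}\le\log2<1$.

## 4. Reverse Process Error from a Single Inequality

We first bound the JSD between opposite shifts (Sec. 4.1). We then apply the bound to DVDP (Sec. 4.2) and compare the proof with the alternatives (Sec. 4.3).

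### 4.1. Opposite Shifts of Gaussian Noise

The only estimate we need is the following (see Appendix A.1 for proof).

**Proposition 1.** *Let $\mathbf z\sim\mathcal N(0,I_n)$ be independent of a random pair $(\mathbf m,\mathbf a)\in\mathbb R^\ell\times\mathbb R^n$ with $\mathbb E\|\mathbf a\|^2<\infty$. Let $G$ be a fixed $\ell\times n$ matrix, and let $p_\pm$ be the law of $\mathbf m+G(\mathbf z\pm\mathbf a)$. Then*
$$\mathrm{JSD}(p_+\|p_-)\le\tfrac12\,\mathbb E\|\mathbf a\|^2.\tag{4}$$

The vectors $\mathbf m$ and $\mathbf a$ may depend on each other arbitrarily, as the coarse and fine parts of an image do.

### 4.2. Error Analysis

At a turning point, the forward and reverse distributions have this form. This gives the main theorem (see Appendix A.2 for proof).

**Theorem 1 (Reverse Process Error).** *Let $0<k\le K$ and $\|\mathbf x_0\|\le\sqrt d$. Let $\xi_1$ be the JSD between the laws of $\mathbf x_{T_k}^{k-1}$ in Eq. (1) and $\hat{\mathbf x}_{T_k}^{k-1}$ in Eq. (2). Write $\lambda=\bar\lambda_{k-1,T_k}$ and $\sigma=\bar\sigma_{k-1,T_k}$. Then*
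$$\xi_1\le\frac{d\lambda^2}{8\sigma^2}.\tag{5}$$
*In particular, $\xi_1=o(\lambda)$ as $\lambda\to0$ with $d$ and $\sigma$ fixed. Moreover, for every $\lambda\ge 0$,*
$$\xi_1\le\frac{\sqrt2}{2}e^{-1/2}\sqrt d\left(2\sqrt2+\frac{V_d(r)}{(2\pi)^{d/2}}\right)\frac\lambda\sigma,\tag{6}$$
*where $V_d(r)$ is the volume of the $d$-dimensional ball of radius $r=2\sqrt d\max_{k-1\le i\le K}\bar\lambda_{i,T_k}/\bar\sigma_{i,T_k}$.*

Eq. (6) is the inequality of [13], with the same hypotheses and constants. That paper describes its right-hand side as $o(\lambda)$, although it is at least a positive multiple of $\lambda$. Eq. (5) shows that the claim does hold for the error $\xi_1$ itself. The constant $1/8$ cannot be lowered (see Appendix A.3).

### 4.3. Comparison with Other Proofs

**The original argument.** The mean value estimate, the ordering of matrices and the splitting of the integral in [13] all disappear. Avoiding the last of these also closes a gap. The final display in Appendix A.4 of the arXiv version bounds $\int_{\mathbb R^d}e^{-\|w\|^2/16}dw$, after whitening, by $2\sqrt2\,(2\pi)^{d/2}$. The integral equals $(2\sqrt2)^d(2\pi)^{d/2}$, so that step holds only for $d=1$. Theorem 1 shows that the stated inequality is nevertheless true.

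**Through total variation.** One can shorten the original argument by combining Lin's bound on JSD [7] with convexity of total variation and its exact value for two Gaussians [9, Eqs. (26) and (42)]. This yields Eq. (6). It cannot yield $\xi_1=o(\lambda)$, because total variation has order $\lambda$ in the example of Appendix A.3.

**Through KL divergence.** The shortest route to the whole theorem that we can assemble from the literature uses three results:

1. a comparison of JSD with KL [7, 10];
2. joint convexity of KL for general mixtures;
3. the formula for the KL divergence between Gaussians.

If the comparison is Sibson's, centered at the law of $\mathbf m+G\mathbf z$, this route also reaches Eq. (4). We therefore claim a simpler proof, not an inequality beyond the reach of known tools. Our argument is a dual form of this route in which the identity $u_++u_-=2$ makes the first two results unnecessary. What remains is one translation of an integral, one expansion of a square, and one use of $\log R\le R-1$.

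## 5. Conclusion

The reverse process error theorem for DVDP follows from an elementary inequality for one random variable of mean one. The proof recovers the published bound in full. It also shows that the error is at most quadratic in the attenuation coefficient, with an optimal constant.

## References

[1] J. M. Altschuler and S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520, 2023.

[2] M. Arnaudon, A. Thalmaier, and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.*, 2006.

[3] I. Goodfellow et al. Generative adversarial nets. In *NeurIPS*, 2014.

[4] J. Ho, A. Jain, and P. Abbeel. Denoising diffusion probabilistic models. In *NeurIPS*, 2020.

[5] B. Jing, G. Corso, R. Berlinghieri, and T. Jaakkola. Subspace diffusion generative models. arXiv:2205.01490, 2022.

[6] R. Karimian, A. Mohades, and J. Lederer. How many directions must a truncated diffusion sampler retain? Matching bounds under power-law spectra. arXiv:2610.10640, 2026.

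[7] J. Lin. Divergence measures based on the Shannon entropy. *IEEE Trans. Inf. Theory*, 1991.

[8] F. Nielsen. On a variational definition for the Jensen–Shannon symmetrization of distances based on the information radius. arXiv:2102.09728, 2021.

[9] Y. Polyanskiy and Y. Wu. Dissipation of information in channels with input constraints. *IEEE Trans. Inf. Theory*, 2016. Numbering follows arXiv:1405.3629.

[10] R. Sibson. Information radius. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1969.

[11] F.-Y. Wang. Harnack inequalities on manifolds with boundary and applications. *J. Math. Pures Appl.*, 2010.

[12] F. Nielsen and K. Okamura. A note on the $f$-divergences between multivariate location-scale families with either prescribed scale matrices or location parameters. arXiv:2204.10952, 2022.

[13] H. Zhang, R. Feng, Z. Yang, L. Huang, Y. Liu, Y. Zhang, Y. Shen, D. Zhao, J. Zhou, and F. Cheng. Dimensionality-varying diffusion process. In *CVPR*, 2023. Numbering follows arXiv:2211.16032.

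# Appendix

## A. Proofs and Derivations

### A.1. Proof of Proposition 1

Let $\varphi$ be the density of $\mathbf z$, and let $s$ be a uniform random sign independent of $(\mathbf m,\mathbf a,\mathbf z)$. Define
$$R=u_s\big(\mathbf m+G(\mathbf z+s\mathbf a)\big)\,\frac{\varphi(\mathbf z+s\mathbf a)}{\varphi(\mathbf z)}.$$
Integrate over $\mathbf z$, substituting $w=\mathbf z+s\mathbf a$ for each value of $s$. This gives
$$\mathbb E[R\mid\mathbf m,\mathbf a]=\int\frac{u_+(\mathbf m+Gw)+u_-(\mathbf m+Gw)}2\,\varphi(w)\,dw=1.$$

The first factor of $R$ is almost surely positive, and by Eq. (3) its expected logarithm is $\mathrm{JSD}(p_+\|p_-)$. The logarithm of the second factor is $-s\,\mathbf a^T\mathbf z-\frac12\|\mathbf a\|^2$, and $s\,\mathbf a^T\mathbf z$ has mean zero. Hence
$$\mathrm{JSD}(p_+\|p_-)-\tfrac12\mathbb E\|\mathbf a\|^2=\mathbb E\log R\le\mathbb ER-1=0.\qquad\blacksquare$$

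### A.2. Proof of Theorem 1

Write $N=N_{k-1}$, $B=B_{k-1}$, $\mathbf z=N^T\boldsymbol\epsilon^{k-1}$, and
$$\mathbf y=\mathcal D_k^T\mathbf x_{T_k}^k=BB^T\mathbf x_{T_k}^{k-1}=B\big(\bar\Lambda_{k,T_k}B^T\mathbf x_0^{k-1}+\bar L_{k,T_k}B^T\boldsymbol\epsilon^{k-1}\big).$$
Since $[N,B]$ is orthogonal, $\mathbf z$ is standard Gaussian and independent of $(\mathbf x_0,\mathbf y)$. Eqs. (1) and (2) therefore read
$$\mathbf x_{T_k}^{k-1}=\mathbf y+\sigma N\mathbf z+\lambda NN^T\mathbf x_0^{k-1},\qquad \hat{\mathbf x}_{T_k}^{k-1}\overset{\text{law}}{=}\mathbf y+\sigma N\mathbf z.$$
These are the two shifts of Proposition 1, with
$$G=\sigma N,\qquad \mathbf a=\frac{\lambda}{2\sigma}N^T\mathbf x_0^{k-1},\qquad \mathbf m=\mathbf y+G\mathbf a.$$

Put $\rho=\sqrt d\,\lambda/\sigma$. Neither $N^T$ nor any $\mathcal D_j=U_jB_{j-1}^T$ increases norms, so $\|\mathbf a\|\le\rho/2$. Proposition 1 gives $\xi_1\le\rho^2/8$, which is Eq. (5).

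Since also $\xi_1\le1$,
$$\xi_1\le\min\{1,\rho^2/8\}\le\rho/\sqrt8.$$
The right-hand side of Eq. (6) is at least $2e^{-1/2}\rho\ge\rho$, so Eq. (6) follows. It also holds when JSD is measured in bits, because $\sqrt8\log2>1$. $\blacksquare$

### A.3. Optimality of the Constant

This subsection is not needed for Theorem 1. It uses the familiar reduction of the JSD between two Gaussians to a one-dimensional integral (see, e.g., [12]).

Keep the notation of Appendix A.2 and fix a unit vector $v\in\mathbb R^{d_{k-1}}$. Take the deterministic data point $\mathbf x_0=\sqrt d\,\mathcal D_1^T\cdots\mathcal D_{k-1}^TNv$. Since $\mathcal D_j\mathcal D_j^T=I$, we have $\|\mathbf x_0\|=\sqrt d$ and $\mathbf x_0^{k-1}=\sqrt d\,Nv$. Thus $\mathbf a$ is a constant vector of length $\tau=\rho/2$.

Under $p_\pm$, the coordinate $w=N^Tx/\sigma-\mathbf a$ has law $\mathcal N(\pm\mathbf a,I)$. The remaining coordinate $B^Tx$ is independent of $w$ and has the same law in both cases. Hence
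$$u_\pm=\frac{e^{\pm\mathbf a^Tw}}{\cosh(\mathbf a^Tw)},$$
and $Y=\pm\mathbf a^Tw$ has law $\mathcal N(\tau^2,\tau^2)$ under $p_\pm$. Using $\log\cosh Y\le Y^2/2$ in Eq. (3), we obtain
$$\xi_1=\mathbb E[Y-\log\cosh Y]\ge\tau^2-\frac{\tau^2+\tau^4}{2}=\frac{\rho^2}{8}-\frac{\rho^4}{32}.$$
The ratio of the two sides of Eq. (5) therefore tends to $1$ as $\lambda\to0$. $\blacksquare$
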